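# The Communication Complexity of Convex Optimization with Small Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Two parties each hold a Lipschitz convex function on the $d$-dimensional cube and want to minimize the sum to within $\epsilon$. In 1987, Tsitsiklis and Luo showed that $\Omega(d\log\frac1\epsilon)$ bits of communication are necessary and that $O(d^2\log\frac1\epsilon\log\frac d\epsilon)$ suffice. We show that for $\epsilon\le d^{-d^2}$, every randomized protocol needs $\Omega(d^2\log\frac1\epsilon)$ bits, however many rounds it uses. The bound holds for least-squares objectives, for which it is tight up to a constant. For general convex functions, a deterministic protocol matches it up to a factor $O(\log d)$. The proof carries the staged argument and the Gram–Schmidt moment bound of Sharan, Sidford and Valiant from memory-bounded regression to interactive communication.

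## 1 Introduction

How many bits must two parties exchange for each digit of accuracy in a joint optimization problem? Alice holds a convex function $f_A$ and Bob holds a convex function $f_B$. Both are defined on $[-1,1]^d$ and are $1$-Lipschitz in the $\ell_\infty$ norm. The parties want an *$\epsilon$-minimizer*, a point at which $f_A+f_B$ is within $\epsilon$ of its minimum. Only communication is charged.

Tsitsiklis and Luo [TL87] introduced this problem. They proved a lower bound of $\Omega(d\log\frac1\epsilon)$, which is the length of the answer, and an upper bound of $O(d^2\log\frac1\epsilon\log\frac d\epsilon)$. They showed that the lower bound is tight for $d=1$ and nearly tight for well-conditioned functions, and left the general case open.

Two things make it hard to go beyond the length of the answer. First, a solution of a consistent linear system can be checked with about as many bits as it takes to write down, so a lower bound must separate finding from checking. Second, typical linear systems are cheap to solve accurately. If the condition number is polynomial in $d$, a coarse copy of the matrix serves as a preconditioner, and iterative refinement then costs only $O(d)$ bits per digit.

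We show that the worst-case cost per digit is nevertheless quadratic in $d$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds for all $d,r\ge C$ and $\epsilon=d^{-r}$. There is a distribution over pairs of convex $1$-Lipschitz quadratics on $[-1,1]^d$ on which every randomized protocol that exchanges at most*
$$c\,d\,\min\{d,\sqrt r\}\,\log\tfrac1\epsilon$$
*bits finds an $\epsilon$-minimizer with probability at most $2^{-cd}$. In particular, $\Omega(d^2\log\frac1\epsilon)$ bits are necessary when $\epsilon\le d^{-d^2}$.*

For quadratics, Alice can send all her coefficients, suitably rounded, in $O(d^2\log\frac d\epsilon)$ bits. So for $\epsilon\le d^{-d^2}$, interaction and randomness save at most a constant factor over sending the input. General convex functions cost little more.

**Theorem 2.** *For all $d\ge2$ and $\epsilon\le1/2$, a deterministic protocol finds an $\epsilon$-minimizer of the sum of two convex $1$-Lipschitz functions with $O(d^2\log d\,\log\frac1\epsilon)$ bits.*

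Theorem 2 is a routine variant of the center of gravity method, and the contribution of this paper is Theorem 1. By the usual simulation, Theorem 1 also applies to streaming. A $p$-pass algorithm that solves least squares to error $\epsilon\le d^{-d^2}$, on a worst-case stream of rows with $O(\log\frac1\epsilon)$-bit entries, needs $\Omega(\frac{d^2}{p}\log\frac1\epsilon)$ bits of memory.

### 1.1 Further Directions

Two gaps remain. One is the factor $\log d$ for functions that are not quadratic. The other is the range of $\epsilon$. Theorem 1 improves on $d\log\frac1\epsilon$ whenever $\epsilon=d^{-\omega(1)}$, but it reaches $d^2\log\frac1\epsilon$ only for $\epsilon= d^{-\Omega(d^2)}$.

Some restriction on $\epsilon$ is necessary, since stochastic subgradient descent with one sampled coordinate per message uses $O(\epsilon^{-2}d\log d)$ bits. We expect that polynomially small error is enough.

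**Conjecture.** *For some absolute constant $C$, finding an $\epsilon$-minimizer requires $\Omega(d^2\log\frac1\epsilon)$ bits for every $\epsilon\le d^{-C}$.*

### 1.2 Related Work

Vempala, Wang and Woodruff [VWW20] proved that solving a distributed linear system with $L$-bit coefficients exactly takes $\tilde\Omega(d^2L)$ bits. An exact solution has about $dL$ bits per coordinate, so this bound is again the length of the answer. Korhonen and Alistarh [KA21] extended the Tsitsiklis–Luo bound to many parties, and Ghadiri et al. [GLP+24] gave improved bounds for regression and linear programming. Lower bounds of order $d^2$ for approximate solutions are known for one round [AS15] and for one streaming pass [DKS19]. Quadratic bounds are also known for linear algebra with algebraic messages [LT93] and over finite fields [SW12]. These do not transfer to approximation over the reals. We know of no earlier bound of order $d^2\log\frac1\epsilon$ for unrestricted protocols. Protocols that send approximate cutting planes, as in Theorem 2, appear in [TL87, VWW20, BKMS21].

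Our method comes from Sharan, Sidford and Valiant [SSV19], who built on Raz [Raz17] to prove memory–sample tradeoffs for regression with small error. Their sample bound has since been sharpened [OAI26]. Both of these regression results concern one pass over independent samples. We take two ideas from [SSV19]. The first is to cut the computation into stages with increasing precision thresholds, and to stop it when it knows too much. The second is to control a random projection of a spread-out distribution by expanding a high moment into independent copies and applying Gram–Schmidt. Lemma 6 is a two-source form of their projection lemma.

The order of the stages follows pointer-chasing arguments [NW93]. Hiding a matrix inside a product is in the spirit of query-to-communication lifting [RM99, CKLM18], and lower bounds for matrix–vector queries themselves appear in [NY83, BHSW20]. Averaging over digit positions is familiar from fractal geometry [HS12].

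## 2 Setup and Proof Overview

### Protocols

We use the standard two-party model, with public randomness and any number of rounds. The cost of a protocol is the largest number of bits it exchanges. Only one party has to output the answer, and by symmetry we take this to be Bob. Against a fixed input distribution we may fix the coins, so the protocol is deterministic. The inputs that produce a given partial transcript then form a rectangle.

### Setup

Logarithms are to base $2$. Let $K=2\lfloor d/6\rfloor$, and let $n$ be the largest multiple of $4$ that is at most $K/10^4$. Let $k$ be the largest odd integer that is at most $\min\{n,\sqrt r\}/10^4$. Put
$$G=\Big\lfloor\frac{\log(1/\epsilon)}{24000k^2}\Big\rfloor,\qquad m=1000k^2,\qquad L=4mG,\qquad T_j=2(j+1)G,\qquad \delta=2^{-T_k-G}.$$
For $d$ and $r$ sufficiently large we have $k\ge1$ and
$$G\ge2000\log d,\qquad T_k\le L/1000,\qquad 2^{-L}\le\delta^{k+1},\qquad 6L\le\log\tfrac1\epsilon\le12L. \tag{1}$$

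Let $\mathcal X$ be the set of triples $(R,Q,S)$ with
$$R\in[0,1)^{n\times K},\qquad Q\in[0,1)^{K\times n},\qquad S\in[-1,K+1)^{n\times n},$$
all of whose entries are multiples of $2^{-2L}$. Alice gets $A=(R_A,Q_A,S_A)\in\mathcal X$ and Bob gets $B=(R_B,Q_B,S_B)\in\mathcal X$. Let $\mathcal V$ be the set of vectors in $[-1,1]^n$ whose entries are multiples of $2^{-L}$. Both parties get a vector $v_0\in\mathcal V\cap[0,1)^n$. Define
$$M(A,B)=(R_AQ_B-S_A,\ R_BQ_A-S_B).$$

Write $\|\cdot\|_\infty$ for the largest absolute value of an entry. The hard distribution is uniform on
$$\Omega=\{(v_0,A,B):\ \|M(A,B)\|_\infty\le2^{-L}\}.$$
Put $(N_A,N_B)=\frac{2^L}{n}M(A,B)$. On $\Omega$, both matrices map $[-1,1]^n$ into itself.

The inputs define linear equations in the unknowns $p,q\in\mathbb R^n$ and $y,y'\in\mathbb R^K$:
$$\begin{aligned}
\text{Alice:}&\qquad y'=Q_Aq, & n2^{-L}q&=\delta(R_Ay-S_Ap),\\
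\text{Bob:}&\qquad y=Q_Bp, & n2^{-L}(p-v_0)&=\delta(R_By'-S_Bq).
\end{aligned}$$
Identify $(p,q,y,y')$ with $2n$ times the first $2n+2K\le d$ coordinates of $x\in[-1,1]^d$. Let $f_A$ and $f_B$ be $d^{-8}$ times the sum of the squared residuals of the respective party's equations. Each residual is $d^3$-Lipschitz in $x$ and bounded by $2d^3$. Hence $f_A$ and $f_B$ are convex $1$-Lipschitz quadratics, for all $A,B\in\mathcal X$.

### Proof Overview

Eliminating $y$ and $y'$ leaves $p=v_0+\delta N_Bq$ and $q=\delta N_Ap$. The solution therefore encodes the sequence $v_0,\ N_Av_0,\ N_BN_Av_0,\dots$ at successively finer scales. The obvious way to advance one step from a vector $v$ is for Bob to send $Q_Bv$. This takes about $KL$ bits, because the first $L$ digits of $R_AQ_Bv-S_Av$ cancel. We show that $k$ steps cost $\Omega(kKL)$ bits.

Cut the protocol into $k$ stages of $KL/1000$ bits, and reveal one vector of the sequence at the start of each stage. We maintain that the revealed vector is far from any low-dimensional subspace that could have been named in advance. The induction has two halves.

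First, there are few directions $v$ for which one stage of communication can make the digits of $Q_Bv$ predictable at half of the positions. If there were many independent such directions, we could compress $Q_B$. So these directions lie near a low-dimensional subspace, and the newly revealed vector is not among them.

Second, unpredictable digits of $Q_Bv$ make $N_Av$ unpredictable. The obstacle is that the definition of $\Omega$ correlates the two inputs. However, if we fix $s$ digits of $B$, about $L-s$ digits of $A$, and a cross term, then the remaining digits are essentially independent. This works for every $s$, so we can choose a position at which the next digits of both $R_A$ and $Q_Bv$ are spread out. Their product contributes to $N_Av$, and a Gram–Schmidt moment bound shows that it avoids low-dimensional subspaces. To prevent this, a protocol would have to spoil a constant fraction of all the positions, which is the source of the factor $L$.

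## 3 Notation

For an array $z$, let $[z]_s$ be $z$ with every entry rounded down to a multiple of $2^{-s}$. Distances are Euclidean. Probabilities refer to the uniform distribution on $\Omega$. A *subcube* of $[0,1)^N$ is one of its $2^{NG}$ dyadic cubes of side $2^{-G}$.

**Lemma 1.** *Let $2^{-G}\le\rho\le1$. The fraction of subcubes of $[0,1)^N$ that come within distance $\rho$ of a given affine subspace of dimension at most $h$ is at most $(4\sqrt N)^N\rho^{N-h}$.*

*Proof.* We may assume that the dimension is $h$. The union of these subcubes has diameter at most $\sqrt N$ and lies within $2\sqrt N\rho$ of the subspace. So it fits in a box with $h$ sides of length $\sqrt N$ and $N-h$ sides of length $4\sqrt N\rho$. ∎

## 4 Proof of Theorem 1

Fix a deterministic protocol of cost at most $kKL/1000$. By (1), this budget is $\Omega(d\min\{d,\sqrt r\}\log\frac1\epsilon)$. Pad the transcript and cut it into blocks $\pi_0,\dots,\pi_{k-1}$ of $KL/1000$ bits.

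### Stages of the Protocol

We add messages to the protocol. Stage $j$, for $0\le j<k$, begins with a public vector $v_j\in\mathcal V$. If $j$ is even, it runs as follows.

1. The parties exchange $\pi_j$.
2. Bob announces $y_j=Q_Bv_j$.
3. Alice announces $v_{j+1}=\big[\frac{2^L}{n}(R_Ay_j-S_Av_j)\big]_L=[N_Av_j]_L$.

Outside $\Omega$ she clips $v_{j+1}$ to $[-1,1]^n$. If $j$ is odd, the roles are exchanged. **All definitions and lemmas below are written for even $j$. For odd $j$, exchange $A$ and $B$.**

Write
$$\tau_j^-=(v_0,\pi_0,y_0,\dots,v_{j-1},\pi_{j-1},y_{j-1}),\qquad \tau_j=(\tau_j^-,v_j,\pi_j).$$
A vector $v_i$ takes at most $2nL$ bits and a vector $y_i$ at most $4KL$ bits. So $\tau_j$ has at most $2^{5kKL}$ possible values.

### Cells and Heavy Values

Fix a stage $j$ and write $T=T_j$. A *scale* is one of the $m$ numbers $s\in\{0,G,\dots,(m-1)G\}$. Given $s$, put $t=L+G-s$. Note that $s+G\le L/4$ and $L/2\le t\le 2L-G$. Define
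$$U=\big[M(A,[B]_s)\big]_{L+G},\qquad \tilde y=[Q_B]_{L/2}\,v_j.$$
The *label* of the input at scale $s$ is
$$\lambda=\big(\tau_j,\ [A]_t,\ [B]_s,\ U,\ [\tilde y]_{s+T}\big).$$

The map $M$ is affine in each argument. The mixed difference
$$M(A,B)-M(A,[B]_s)-M([A]_t,B)+M([A]_t,[B]_s)$$
consists of products of the two rounding errors, so its entries are at most $K2^{-s-t}$ in absolute value. With $\kappa=(K+1)2^{-L-G}$ and $\widetilde M=U+M([A]_t,B)-M([A]_t,[B]_s)$, this gives
$$\|M(A,B)-\widetilde M\|_\infty\le\kappa. \tag{2}$$

The *cell* of $\lambda$ is the set of inputs, in $\Omega$ or not, that have label $\lambda$ and satisfy $\|\widetilde M\|_\infty\le2^{-L}+\kappa$. The label fixes $v_0$, and $\tau_j$ defines a rectangle. Once $\lambda$ is given, each of the other conditions involves only $A$ or only $B$. So the cell is a rectangle $\mathcal A_\lambda\times\mathcal B_\lambda$. If it is empty, we take both sides to be empty.

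The cells at one scale are disjoint. By (2) they cover $\Omega$, and every input in a cell satisfies $\|M(A,B)\|_\infty\le2^{-L}+2\kappa$. We claim that
$$|\Omega|\ge|\mathcal X|^2\,2^{-3n^2L},\qquad \sum_\lambda|\mathcal A_\lambda||\mathcal B_\lambda|\le2|\Omega|. \tag{3}$$
To see this, fix everything except $S_A$ and $S_B$. Each of their $2n^2$ entries has $(K+2)2^{2L}$ possible values. At least $2^{L+1}$ of these meet the constraint defining $\Omega$, and at most $2^{L+1}(1+2(K+1)2^{-G})+1$ meet the relaxed constraint. Both claims now follow from (1).

We use two notions of heaviness.

- A value of $[R_A]_{t+G}$ is *heavy* for $\lambda$ if more than a $2^{-0.95nKG}$ fraction of $\mathcal A_\lambda$ has that value.
- A value of $[\tilde y]_{s+T+G}$ is *heavy* for $\lambda$ if more than a $2^{-7KG/8}$ fraction of $\mathcal B_\lambda$ has that value.

A label has at most $2^{0.95nKG}$ heavy values of the first kind and at most $2^{7KG/8}$ of the second.

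### Stopping Rules

The *state* at stage $j$ is $\omega_j=(\tau_j^-,A,[B]_{L/2})$. Given the state, any candidate pair $(v,\pi)$ for $(v_j,\pi_j)$ determines $\tilde y$ and the labels at all scales. Call $v\in\mathcal V$ *exposed* in this state if, for some block $\pi$, the resulting value $[\tilde y]_{s+T+G}$ is heavy for the resulting label at $m/2$ or more scales.

If all exposed vectors lie within distance $2^{-T_j}$ of some linear subspace of dimension at most $n/4$, choose such a subspace $W_j$ as a function of the state. Otherwise call the state *significant* and put $W_j=\{0\}$.

The analysis *stops* at the first stage $j<k$ in which one of the following rules applies.

1. The state $\omega_j$ is significant.
2. $\operatorname{dist}(v_j,W_j)\le2^{-T_j}$.
3. The value $[R_A]_{t+G}$ is heavy for the input's label at $m/2$ or more scales.

The next two lemmas are proved in Section 5.

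**Lemma 2.** *The analysis stops with probability at most $3km\,2^{-nG/25}$.*

**Lemma 3.** *Let $W$ be a linear subspace of $\mathbb R^n$ of dimension at most $n/4$, given as any function of $(\tau_j,B,[A]_{L/2})$. The probability that no rule applies in stage $j$ and $\operatorname{dist}(v_{j+1},W)\le2^{-T_{j+1}}$ is at most $2m\,2^{-nG/25}$.*

*Proof of Theorem 1.* Let $u_0=v_0$, $u_1=N_Au_0$, $u_2=N_Bu_1,\dots$ be the sequence without rounding. On $\Omega$ we have $\|u_j\|_\infty\le1$ and $\|u_j-v_j\|_\infty\le j2^{-L}$. The equations have the solution
$$p=\sum_{j\text{ even}}\delta^ju_j,\qquad q=\sum_{j\text{ odd}}\delta^ju_j,\qquad y=Q_Bp,\qquad y'=Q_Aq.$$
It corresponds to a point of the cube, so the minimum of $f_A+f_B$ is $0$.

Suppose Bob outputs an $\epsilon$-minimizer, with components $\hat p$ and $\hat q$. Every residual is then at most $d^4\sqrt\epsilon\le d^42^{-3L}$. Eliminating the other two components shows that $\|\hat q-\delta N_A\hat p\|_\infty$ and $\|\hat p-v_0-\delta N_B\hat q\|_\infty$ are at most $(K+1)d^42^{-2L}$. Since $\delta\le1/2$, both $\|\hat p-p\|_\infty$ and $\|\hat q-q\|_\infty$ are at most $2^{-L}$.

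Define
$$\hat v=\delta^{-k}\Big(\hat p+\hat q-\sum_{j<k}\delta^jv_j\Big).$$
By (1),
$$\|\hat v-v_k\|_\infty\le\delta^{-k}\Big(2+\sum_{j\le k}j\delta^j\Big)2^{-L}+2\delta\le5\delta.$$
So $v_k$ is within distance $5\sqrt n\,\delta\le2^{-T_k}$ of the span of $\hat v$.

The original protocol has ended once $\pi_{k-1}$ is sent, so $\hat v$ is a function of $(\tau_{k-1},B)$. As $k-1$ is even, Lemma 3 applies to its span. Together with Lemma 2, this bounds the success probability by $5km\,2^{-nG/25}\le2^{-n}$. Finally, $n=\Omega(d)$. ∎

## 5 Bounding the Probability of Stopping

We need three estimates. The first is proved in Section 6.

**Lemma 4.** *In each stage, rule 1 applies with probability at most $2^{-nKL/500}$.*

**Lemma 5.** *In each stage, rule 3 applies with probability at most $2^{-nKL/500}$.*

*Proof.* Fix $\tau_j$, $B$ and a set $\mathcal S$ of at least $m/2$ scales. We count the $A$ for which the input lies in $\Omega$, has transcript $\tau_j$, and has $[R_A]_{t+G}$ heavy at every $s\in\mathcal S$.

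Describe $A$ by giving $[A]_0,[A]_G,[A]_{2G},\dots$ in turn. With no constraint, the numbers of choices multiply to $|\mathcal X|$, and each new block of digits of $R_A$ contributes a factor $2^{nKG}$.

Let $s\in\mathcal S$, and suppose $[A]_t$ has been given. Then the label is known except for $U$. Since $\|\widetilde M\|_\infty\le2^{-L}+\kappa$, each entry of $U$ has at most $2^{G+2}$ possible values, so there are at most $2^{3n^2G}$ possible labels. The next block of $R_A$ therefore has at most
$$2^{3n^2G+0.95nKG}\le2^{0.96nKG}$$
possible values. It follows that the number of such $A$ is at most $|\mathcal X|\,2^{-0.02nKGm}=|\mathcal X|\,2^{-nKL/200}$.

Sum over $\tau_j$, $B$ and $\mathcal S$, and divide by $|\Omega|$ using (3). The probability is at most
$$2^{\,5kKL+m+3n^2L-nKL/200}.$$
The three positive terms in the exponent total at most $nKL/1000$. ∎

The third estimate is the moment bound, proved in Section 7.

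**Lemma 6.** *Let $\alpha$ and $\beta$ be measures of total mass at most $1$ on finite sets $\mathcal A$ and $\mathcal B$. Let $X\in[0,1)^{n\times K}$ and $a\in\mathbb R^n$ be functions on $\mathcal A$. Let $w\in[0,1)^K$, $b\in\mathbb R^n$ and a linear subspace $W\subseteq\mathbb R^n$ of dimension at most $n/4$ be functions on $\mathcal B$. Suppose that*
$$\alpha(X\in I)\le2^{-0.95nKG},\qquad \beta(w\in J)\le2^{-7KG/8}$$
*for all subcubes $I$ and $J$. Then*
$$(\alpha\times\beta)\big\{\operatorname{dist}(Xw+a+b,\,W)\le2n2^{-G}\big\}\le2^{-nG/25}.$$

*Proof of Lemma 3.* Suppose no rule applies in stage $j$. Since rules 1 and 2 fail, $v_j$ is not exposed. Taking $\pi=\pi_j$ shows that $[\tilde y]_{s+T+G}$ is heavy at fewer than $m/2$ scales. Since rule 3 fails, the same is true of $[R_A]_{t+G}$. So there is a scale at which neither value is heavy.

Fix a scale $s$ and a nonempty cell $\mathcal A_\lambda\times\mathcal B_\lambda$. Let $\alpha$ and $\beta$ be the uniform probability measures on its two sides, with the points whose values are heavy deleted. Define $X$ and $w$ by
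$$R_A=[R_A]_t+2^{-t}X,\qquad \tilde y=[\tilde y]_{s+T}+2^{-s-T}w.$$
They satisfy the hypotheses of Lemma 6. Now expand
$$R_Ay_j-S_Av_j=2^{-t-s-T}Xw+\big(2^{-t}X[\tilde y]_{s+T}-S_Av_j\big)+[R_A]_t\,y_j+2^{-t}X(y_j-\tilde y).$$
On the cell, the second term depends only on $A$ and the third only on $B$. Multiply by $2^{t+s+T}=2^{L+G+T}$, and call these two terms $a$ and $b$. For inputs in $\Omega$ we obtain
$$n2^{T+G}v_{j+1}=Xw+a+b+e,\qquad \|e\|_\infty\le Kn2^{s+T-L/2}+n2^{T+G-L}.$$
By (1), $\|e\|_2\le2^{-G}$. Since $T_{j+1}=T+2G$, the event $\operatorname{dist}(v_{j+1},W)\le2^{-T_{j+1}}$ implies
$$\operatorname{dist}(Xw+a+b,\,W)\le2n2^{-G}.$$

The label fixes $\tau_j$, and it fixes $[A]_{L/2}$ because $t\ge L/2$. So on the cell, $W$ depends only on $B$. By Lemma 6, at most $2^{-nG/25}|\mathcal A_\lambda||\mathcal B_\lambda|$ inputs of $\Omega$ in the cell satisfy the event with neither value heavy. Sum over the cells using (3), and then over the $m$ scales. ∎

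*Proof of Lemma 2.* Lemmas 4 and 5 handle rules 1 and 3, so consider rule 2. In stage $0$, the state is independent of $v_0$. By Lemma 1, the rule applies with probability at most $(4\sqrt n)^n2^{-3nG/4}\le2^{-nG/25}$.

In stage $j+1$, the roles are exchanged, so the state is $(\tau_j,y_j,B,[A]_{L/2})$. Here $y_j=Q_Bv_j$ is determined by $\tau_j$ and $B$. Lemma 3 therefore applies to $W_{j+1}$. The probability of passing stage $j$ and then meeting rule 2 is at most $2m\,2^{-nG/25}$.

Each stage thus contributes at most $(2m+2)2^{-nG/25}$, and there are $k$ stages. ∎

## 6 Bounding the Probability of Significant States

We show that a significant state gives a short description of Bob's input.

*Proof of Lemma 4.* Let $\ell=n/4$ and $T=T_j$. In a significant state, choose exposed vectors $v^1,\dots,v^\ell$ that span a parallelepiped of maximum volume. This volume is positive. For each $i$, some exposed vector is at distance more than $2^{-T}$ from the span of the $\ell-1$ vectors other than $v^i$. By maximality, so is $v^i$. Hence every unit vector $\sum_ic_iv^i$ has $|c_i|\le2^T$ for all $i$. If $P$ denotes orthogonal projection onto the span of the $v^i$, it follows that
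$$\|P\xi\|_2\le\ell\,2^T\max_i|\langle\xi,v^i\rangle|\qquad\text{for all }\xi\in\mathbb R^n. \tag{4}$$

For each $i$, choose a block $\pi^i$ and a set $\mathcal S_i$ of at least $m/2$ scales that witness that $v^i$ is exposed. Put $\tilde y^i=[Q_B]_{L/2}\,v^i$.

First specify $A$, $v_0$, $\tau_j^-$ and all the triples $(v^i,\pi^i,\mathcal S_i)$. The number of choices is at most
$$|\mathcal X|\cdot2^{\,5kKL+\ell(2nL+KL/1000+m)}. \tag{5}$$

We now count the $B$ that are consistent with these choices. Start by giving $[B]_0$ and the vectors $[\tilde y^i]_T$. The entries of $\tilde y^i$ are bounded by $n$, so these vectors have at most $2^{\ell K(T+G)}$ possible values in all.

Then go through the scales in increasing order. On reaching $s$, we know $[B]_s$ and every $[\tilde y^i]_{s+T}$. We therefore know the label at scale $s$ of each candidate $(v^i,\pi^i)$. Advance as follows.

- Give $[\tilde y^i]_{s+T+G}$ for each $i$. There are at most $2^{KG}$ choices, and at most $2^{7KG/8}$ if $s\in\mathcal S_i$.
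- Give $[Q_B]_{s+G}$. Each row of $[Q_B]_{L/2}$ lies in a known cube of side $2^{-s}$, and its inner products with the $v^i$ are now known to within $2^{-s-T-G}$. By (4), the row is within $\ell2^{-s-G}$ of a known affine subspace of dimension $n-\ell$. After rescaling, Lemma 1 with $\rho=\ell2^{-G}$ leaves at most $n^{2n}2^{(n-\ell)G}$ choices for each of the $K$ rows.
- Give the next $G$ digits of $R_B$ and $S_B$ in full.

After the last scale, give all the remaining digits of $B$.

In an unconstrained description, a block of digits of $Q_B$ has $2^{nKG}$ choices. The first two steps replace this number by $n^{2nK}2^{nKG}$, times a factor $2^{-KG/8}$ for each $i$ with $s\in\mathcal S_i$. There are at least $\ell m/2$ such pairs $(i,s)$, and $mG=L/4$. So the number of consistent $B$ is at most
$$|\mathcal X|\cdot2^{\,\ell K(T+G)+2nKm\log n-\ell KL/64}. \tag{6}$$

Multiply (5) by (6), and divide by $|\Omega|$ using (3). The logarithm of the result, divided by $\ell KL$, is at most
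$$\frac{20k}{n}+\frac{12n}{K}+\frac{2n}{K}+\frac1{1000}+\frac{m}{KL}+\frac{T+G}{L}+\frac{2\log n}{G}-\frac1{64}.$$
By the choice of parameters, the positive terms are at most $0.002$, $0.0012$, $0.0002$, $0.001$, $0.0001$, $0.001$ and $0.001$ respectively. The whole expression is therefore less than $-0.008$. The probability is at most $2^{-0.008\,\ell KL}=2^{-nKL/500}$. ∎

## 7 Anti-Concentration for Products of Independent Sources

We follow the moment calculation of [SSV19]. Here neither source is Gaussian, and we take differences between copies to remove the arbitrary shift $a$.

*Proof of Lemma 6.* Let $E\subseteq\mathcal A\times\mathcal B$ be the event in question, and let $h=K/2$. By Hölder's inequality and Fubini's theorem,
$$(\alpha\times\beta)(E)^{h+1}\le\int\alpha\big\{A:(A,B_i)\in E\text{ for }0\le i\le h\big\}\,d\beta(B_0)\cdots d\beta(B_h). \tag{7}$$

Fix $B_0,\dots,B_h$, and write $w_i,b_i,W_i$ for their data. For every $A$ in the inner set and every $i\ge1$, the vector $X(w_i-w_0)$ is within $4n2^{-G}$ of the affine subspace
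$$F_i=b_0-b_i+W_0+W_i,$$
which has dimension at most $n/2$. Moving $X$ within its subcube changes $X(w_i-w_0)$ by at most $\sqrt nK2^{-G}$. So the whole subcube of $X$ lies in
$$Z=\big\{X'\in[0,1)^{n\times K}:\ \operatorname{dist}(X'(w_i-w_0),F_i)\le K^22^{-G}\text{ for }1\le i\le h\big\}.$$
By the hypothesis on $\alpha$, the integrand in (7) is at most $2^{nKG/20}\operatorname{vol}(Z)$.

Apply Gram–Schmidt to $w_1-w_0,\dots,w_h-w_0$. Let $g_i$ be the length, and $e_i$ the direction, of the component of $w_i-w_0$ orthogonal to $e_1,\dots,e_{i-1}$. If $g_i=0$, choose a unit vector $e_i$ orthogonal to the earlier ones by a fixed rule. Complete these vectors to an orthonormal basis $e_1,\dots,e_K$.

We compute $\operatorname{vol}(Z)$ in the coordinates $X'e_1,\dots,X'e_K\in\mathbb R^n$. Each of them ranges over a set of diameter at most $\sqrt{nK}\le K$. Given $X'e_1,\dots,X'e_{i-1}$, the $i$th constraint puts $X'e_i$ within $K^22^{-G}/g_i$ of an affine subspace of dimension $n/2$. Hence
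$$\operatorname{vol}(Z)\le K^{nK}\prod_{i=1}^h\min\Big\{1,\frac{2K2^{-G}}{g_i}\Big\}^{n/2},$$
where a factor with $g_i=0$ is read as $1$.

For fixed $B_0,\dots,B_{i-1}$, the number $g_i$ is the distance from $w_i$ to a fixed affine subspace of dimension less than $K/2$. Lemma 1 and the hypothesis on $\beta$ give
$$\beta\{g_i\le2^{-G/2}\}\le2^{KG/8}(4\sqrt K)^K2^{-KG/4}\le2^{-KG/10}.$$
The integral of the $i$th factor over $B_i$ is therefore at most
$$2^{-KG/10}+(2K2^{-G/2})^{n/2}\le2^{-nG/5}.$$

Integrating over $B_h,\dots,B_0$ in this order, we bound (7) by
$$2^{nKG/20}\,K^{nK}\,2^{-nKG/10}\le2^{-nKG/25}.$$
Since $h+1\le K$, the lemma follows. ∎

## 8 Proof of Theorem 2

We use three standard facts about a convex body in $\mathbb R^D$ whose uniform distribution has mean $0$ and identity covariance.

- Every halfspace with $0$ on its boundary contains at most a $1-1/e$ fraction of the volume [Grü60].
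- The body lies in the ball of radius $D+1$ about $0$ [KLS95].
- Every one-dimensional marginal has density at most $1$ [LV07].

Subtract constants so that $f_A(0)=f_B(0)=0$. Let $D=d+2$ and $\mathcal P_0=[-1,1]^d\times[-2,2]^2$. Define the convex sets
$$\mathcal K_A=\{(x,a,b)\in\mathcal P_0:a\ge f_A(x)\},\qquad \mathcal K_B=\{(x,a,b)\in\mathcal P_0:b\ge f_B(x)\}.$$
Let $\mathcal K^*$ be the part of $\mathcal K_A\cap\mathcal K_B$ on which $a+b\le\min(f_A+f_B)+\epsilon$. Its volume is at least $(\epsilon/4)^D$. Indeed, we may take any $x$ within $\ell_\infty$ distance $\epsilon/4$ of a minimizer, and any $a$ and $b$ at most $\epsilon/4$ above $f_A(x)$ and $f_B(x)$.

The parties maintain a common convex body $\mathcal P$, initially $\mathcal P_0$. In each step, each party says whether its own set contains the centroid of $\mathcal P$. If both do, they record the centroid and discard the points of $\mathcal P$ at which $a+b$ is larger than at the centroid.

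Otherwise, suppose that $\mathcal K_A$ misses the centroid; the other case is the same. Use coordinates in which $\mathcal P$ has mean $0$ and identity covariance. Alice picks a unit vector $g$ with $\langle g,z\rangle\le0$ for all $z\in\mathcal K_A$. From a fixed net she sends a unit vector $\tilde g$ with $\|\tilde g-g\|_2\le\frac1{10(D+1)}$, which takes $O(d\log d)$ bits. The parties discard the points with $\langle\tilde g,z\rangle>1/10$. No point of $\mathcal K_A\cap\mathcal P$ is lost.

Each step multiplies the volume of $\mathcal P$ by at most $1-1/e+1/10<3/4$. Until a point of $\mathcal K^*$ is recorded, we have $\mathcal K^*\subseteq\mathcal P$. So such a point is recorded within $O(d\log\frac1\epsilon)$ steps. After that many steps, the parties output the $x$-component of the recorded point with the smallest value of $a+b$. ∎
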